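# A Short Proof of the Regret Bound for Kernel Functional Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Functional Optimisation (KFO) maximises an objective of effective dimension $d'$ by searching a sequence of random $d$-dimensional affine subspaces. We give a short, self-contained proof of its overall regret bound, with an explicit constant. The proof exhibits one point in each subspace. A null vector cancels $d-1$ coordinates of its error, a rescaling cancels one more, and the remaining $d'-d$ are small whenever a Gaussian vector falls in a box. The same construction covers $d\ge d'$, anisotropic directions and bounded coefficients.

## 1 Introduction

Venkatesh et al. (2021) select a kernel by running Bayesian optimisation on successive random subspaces of a Hyper-Reproducing Kernel Hilbert Space (Hyper-RKHS). Their main result, Theorem 2, carries Theorem 1 of Shilton et al. (2020) over to this setting. After $s$ subspaces, with probability at least $1-\delta$, the regret is

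$$
\mathcal O\left([\![d<d']\!]\left(\frac1s\log\frac1\delta\right)^{\frac{2}{d'-d}}+\epsilon_{d,\delta}\right) \tag{1}
$$

where $\epsilon_{d,\delta}$ is the regret bound of the inner-loop, and the first term is zero when $d\ge d'$. Their proof (Appendix A.4.3) establishes two lemmas and then describes how to adapt Proposition 1 of Kirschner et al. (2019), which treats $d=1$.

The difficulty is to show that a random subspace passes near the optimum often enough. For $d\ge d'$ this is a rank argument (Wang et al., 2016). For subspaces of lower dimension, Cartis et al. (2021, Theorem 4.3) use the Crofton formula and conic intrinsic volumes. One can also use the classical beta law for the angle between a vector and a uniformly random subspace (Frankl and Maehara, 1990).

We replace these tools by two facts: **(i)** $d-1$ homogeneous linear equations in $d$ unknowns have a nonzero solution, and **(ii)** the probability of a box is at least its volume times the smallest density on it. No result from the papers above is used in the proof.

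## 2 Background

### 2.1 Sequential Subspace Search

---
**Algorithm 1** Outer-loop of KFO

**Input:** Initial kernel $K_0^\#$, subspace dimension $d\ge1$

1. **for** $i=1,\dots,s$ **do**
2. Draw $\mathbf k_i^{(1)},\dots,\mathbf k_i^{(d)}\sim\mathcal{GP}(0,\kappa)$, independently of each other, of $f$ and of the past
3. Run the inner-loop on $\mathbb S_i=K_{i-1}^\#+\operatorname{span}(\mathbf k_i^{(1)},\dots,\mathbf k_i^{(d)})$
4. Let $K_i^\#$ be a best kernel found so far
5. **end for**
---

In Algorithm 1, $\kappa$ is a hyperkernel with separable Hyper-RKHS $\mathcal H_\kappa$, and $f:\mathcal H_\kappa\to\mathbb R$ is the objective. Step 4 makes $f(K_i^\#)$ nondecreasing in $i$. If $f$ is drawn from a Gaussian Process (GP) prior, we condition on it throughout.

### 2.2 Effective Coordinates from Hyper-RKHS

The effective dimension $d'$ is the least dimension of a subspace $\mathbb K\subseteq\mathcal H_\kappa$ such that $f(K)$ depends only on the orthogonal projection of $K$ onto $\mathbb K$. Constant objectives have no regret, so let $d'\ge1$. For an orthonormal basis $\phi_1,\dots,\phi_{d'}$ of $\mathbb K$, put

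$$
PK=\big(\langle K,\phi_j\rangle\big)_{j\le d'}\in\mathbb R^{d'},\qquad F(\mathbf x)=f\Big(\sum_j x_j\phi_j\Big),
$$

so that $f=F\circ P$.

Each direction $\mathbf k$ has Gaussian coordinates $P\mathbf k\sim\mathcal N(0,\Sigma)$. For exact draws, $\Sigma=\mathbf I$. To see this, complete the $\phi_j$ to an orthonormal basis of $\mathcal H_\kappa$ and take independent standard normal $\beta_j$. By Parseval's identity, $\mathbf k=\sum_j\beta_j\phi_j$ has covariance $\kappa$, and $P\mathbf k=(\beta_1,\dots,\beta_{d'})$. In infinite dimensions the draws lie outside $\mathcal H_\kappa$; this formula then extends $P$ linearly to them, and $f$ means $F\circ P$.

To cover grid-approximated draws and the $L_2$ setting of Shilton et al. (2020), we allow any nonsingular $\Sigma$ and write $\chi$ for its condition number. Nonsingularity says that the projected directions have a density, as the original proof requires in the note following its Lemma 1.

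## 3 Theoretical Analysis

Let $K^*$ be a maximiser of $f$ satisfying the first-order condition, which is automatic for a maximiser over $\mathcal H_\kappa$. Write $\mathbf x^*=PK^*$ and $\mathbf x_i=PK_i^\#$.

Let $L>0$ bound the norms of $\mathbf x^*,\mathbf x_0,\dots,\mathbf x_{s-1}$. This is the radius $L_{\max}$ of the original analysis. Here it may depend on the run, so such a number always exists.

As in Eq. (1), the inner-loop enters only through its regret bound $\epsilon_{d,\delta}$. We need this bound only within radius $L$:

$$
f(K)-f(K_i^\#)\le\epsilon_{d,\delta}\qquad\text{for all } i\le s \text{ and } K\in\mathbb S_i \text{ with } \|PK\|\le L. \tag{2}
$$

Section 4.1 covers inner-loops that meet Eq. (2) only with high probability.

**Theorem 1** (Theorem 2 of Venkatesh et al. (2021), with an explicit constant)**:** *Let $f$ be twice Fréchet-differentiable with effective dimension $d'$. There is a finite $\eta\ge0$, depending only on $f$, $K^*$ and $L$, such that*

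$$
F(\mathbf x^*)-F(\mathbf x)\le\frac{\eta}{2L^2}\|\mathbf x-\mathbf x^*\|^2\qquad\text{whenever }\|\mathbf x\|\le L. \tag{3}
$$

*For all $d,s\ge1$ and $\delta\in(0,1)$, if the inner-loop satisfies Eq. (2), then with probability at least $1-\delta$,*

$$
f(K^*)-f(K_s^\#)\le 3200\,\eta\chi\,[\![d<d']\!]\left(\frac1s\log\frac1\delta\right)^{\frac2{d'-d}}+\epsilon_{d,\delta}. \tag{4}
$$

**Note:** Differentiability is a hypothesis on $f$ itself, exactly as Appendix A.4.3 of Venkatesh et al. (2021) invokes it. Shilton et al. (2020) phrase it as a condition on the covariance of the prior. We read that condition as smoothness inherited by the sample paths, as it is for the squared exponential covariance.

### 3.1 Proof of Theorem 1

As in Kirschner et al. (2019), we bound the success probability of one round and then repeat the trial $s$ times. Set $m=\max(d'-d,0)$, with the convention $0^0=1$.

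**Lemma 1:** *Let $G$ be a $d'\times d$ matrix of independent standard normal entries. For every $\mathbf v\in\mathbb R^{d'}$ and $t\in[0,1]$,*

$$
\mathcal P\big(\exists\,\boldsymbol\lambda\in\mathbb R^d:\ \|G\boldsymbol\lambda-\mathbf v\|\le t\|\mathbf v\|\big)\ge(t/20)^m.
$$

**Proof:** The case $\mathbf v=\mathbf 0$ is trivial. Otherwise, by an orthogonal change of coordinates and a rescaling of $\boldsymbol\lambda$, assume $\mathbf v=(1,0,\dots,0)$.

Rows $2,\dots,d'-m$ of $G$ number at most $d-1$, so some unit vector $\mathbf u\in\mathbb R^d$ is orthogonal to them. Choose $\mathbf u$ from those rows alone, say by Gram–Schmidt. The other rows are independent of $\mathbf u$, so $G\mathbf u=(X,\mathbf 0,\mathbf Y)$ with $(X,\mathbf Y)$ standard normal in $\mathbb R\times\mathbb R^m$. Almost surely $X\ne0$, and $\boldsymbol\lambda=\mathbf u/X$ gives

$$
G\boldsymbol\lambda-\mathbf v=(0,\mathbf 0,\mathbf Y/X). \tag{5}
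$$

If $m=0$, this vector is zero. If $m\ge1$, its norm is at most $t$ on the pair of boxes $\sqrt m\le|X|\le2\sqrt m$, $\max_j|Y_j|\le t$. There $X^2+\|\mathbf Y\|^2\le5m$, so volume times smallest density is at least

$$
2\sqrt m\,(2t)^m\cdot(2\pi)^{-\frac{m+1}2}e^{-\frac{5m}2}\ \ge\ \left(\frac{2t}{\pi e^{5/2}}\right)^m\ \ge\ \left(\frac t{20}\right)^m.\qquad\blacksquare
$$

**Proof of Theorem 1:** Consider the ratio $(F(\mathbf x^*)-F(\mathbf x))/\|\mathbf x-\mathbf x^*\|^2$. Since $\nabla F(\mathbf x^*)=\mathbf 0$, it is bounded near $\mathbf x^*$ by Taylor's theorem. It is bounded on the rest of the ball by compactness. This gives Eq. (3).

Put $t=20\big(\frac1s\log\frac1\delta\big)^{1/m}$ if $m\ge1$, and $t=0$ if $m=0$. Let $\rho=2\sqrt\chi\,t$. It suffices to find, with probability at least $1-\delta$, some $i\le s$ and $K\in\mathbb S_i$ with

$$
\|PK\|\le L\qquad\text{and}\qquad\|PK-\mathbf x^*\|\le2\rho L. \tag{6}
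$$

Indeed, Eq. (2) and Eq. (3) then give

$$
f(K_s^\#)\ge f(K_i^\#)\ge f(K)-\epsilon_{d,\delta}\ge f(K^*)-2\eta\rho^2-\epsilon_{d,\delta},
$$

which is Eq. (4).

If $\rho>1$, then $K_0^\#\in\mathbb S_1$ satisfies Eq. (6). Otherwise $t\le1$, and we aim at $\mathbf z=(1-\rho)\mathbf x^*$. The projected directions of round $i$ are the columns of $\Sigma^{1/2}G_i$, where $G_i$ is a standard normal matrix independent of the past. Call round $i$ *successful* if the event of Lemma 1 occurs for $G_i$ and $\mathbf v_i=\Sigma^{-1/2}(\mathbf z-\mathbf x_{i-1})$.

Given the past, $\mathbf v_i$ is fixed, so each round succeeds with conditional probability at least $p=(t/20)^m$. All $s$ rounds therefore fail with probability at most $(1-p)^s$. This is zero if $m=0$, and at most $e^{-sp}=\delta$ otherwise.

In a successful round, the kernel $K=K_{i-1}^\#+\sum_j\lambda_j\mathbf k_i^{(j)}$ satisfies

$$
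\|PK-\mathbf z\|=\|\Sigma^{1/2}(G_i\boldsymbol\lambda-\mathbf v_i)\|\le\sqrt\chi\,t\,\|\mathbf z-\mathbf x_{i-1}\|\le\rho L.
$$

Since $\|\mathbf z\|\le(1-\rho)L$ and $\|\mathbf z-\mathbf x^*\|\le\rho L$, Eq. (6) follows. ■

### 3.2 Relation to Earlier Proofs

The argument differs from that of Venkatesh et al. (2021) in three ways. **(i)** Their geometric lemma obtains its probability from a random offset, whereas the offset in the algorithm is the previous best kernel. Lemma 1 holds for every fixed offset, so it applies directly to dependent rounds. **(ii)** One construction handles both $d<d'$ and $d\ge d'$. **(iii)** No step is deferred to Kirschner et al. (2019).

The Crofton formula and the beta law give sharper constants than Lemma 1, but Eq. (1) does not need them. Both routes first identify the range of $G$ as a uniformly random subspace, then compute an exact probability, and then estimate it. Eq. (5) avoids all three steps and does not even use the rank of $G$.

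The closest precedent for Eq. (5) is Theorem 3.3 of Cartis et al. (2020). For $d\ge d'$, they use a pseudoinverse and an inverse chi-squared law to show that the displacement *outside* the effective subspace has a multivariate $t$-distribution. Our $\mathbf Y/X$ has that distribution with one degree of freedom. Here it arises from a null vector and is used *inside* the effective subspace, for $d<d'$. Freezing some vectors of a random matrix and testing the others against a unit normal is itself a standard device; see, for example, Tao and Vu (2010, Section 5).

## 4 Additional Results

This section is not needed for Theorem 1.

### 4.1 Random and Noisy Inner-loops

If Eq. (2) fails with probability at most $\delta'$, then Eq. (4) holds with probability at least $1-\delta-\delta'$. The same is true if each inner-loop separately fails with conditional probability at most $\delta'$, given the past and its own directions. The reason is that only the first successful round is needed (round 1 if $\rho>1$), and that round is identified before its inner-loop starts. No union bound over the $s$ rounds is required.

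If Step 4 compares noisy values whose errors are at most $\xi$, then $f(K_s^\#)\ge f(K_i^\#)-2\xi$. The proof then applies with $\epsilon_{d,\delta}+2\xi$ in place of $\epsilon_{d,\delta}$.

### 4.2 Bounded Coefficients

An inner-loop typically searches a compact set of coefficients. Because Lemma 1 exhibits its coefficients, it adapts to this restriction.

**Proposition 1:** *Let $L$ be fixed in advance, and restrict each $\mathbb S_i$ to coefficients $\boldsymbol\lambda\in[0,1]^d$. Put*

$$
R=\max\big(2L\|\Sigma^{-1/2}\|,\sqrt m\big),\qquad c=2^{-d}\,3^{-m}\,\mathcal P\big(\mathcal N(0,1)\ge R\big).
$$

*If $d<d'$, Theorem 1 holds with $8c^{-2/m}$ in place of $3200$. If $d\ge d'$, it holds for $s\ge c^{-1}\log(1/\delta)$.*

**Proof:** Before rescaling, the coefficients in Lemma 1 are $\boldsymbol\lambda=\|\mathbf v\|\mathbf u/X$, and the proof of Theorem 1 uses only $\|\mathbf v\|\le R$.

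The $2^d$ sign changes of the columns preserve the law of the rows defining $\mathbf u$. At least one of them gives those rows a nonnegative unit null vector. Hence $\mathbf u$ can be chosen nonnegative with probability at least $2^{-d}$.

Given those rows, $(X,\mathbf Y)$ is standard normal, and $\mathcal P(|Y_j|\le t)\ge t/3$. So with probability at least $ct^m$ we have $\mathbf u\ge\mathbf 0$, $X\ge R$ and all $|Y_j|\le t$. On this event $\boldsymbol\lambda\in[0,1]^d$ and $\|G\boldsymbol\lambda-\mathbf v\|\le t\|\mathbf v\|$.

Now repeat the proof of Theorem 1 with $p=ct^m$, taking $t=\big(\frac1{cs}\log\frac1\delta\big)^{1/m}$ if $m\ge1$ and $t=0$ otherwise. In both cases $(1-p)^s\le e^{-sp}\le\delta$. ■

### 4.3 Role of the Parameters

The dependence on $L$ and the nonsingularity of $\Sigma$ both come from the original analysis, and neither can be removed.

**Radius.** Take $d=1$, $d'=2$ and $\Sigma=\mathbf I$. Let $F\ge0$ be smooth, supported in the unit disc, with maximum $1$. A random line through a point of norm $r\ge1$ meets the disc with probability $\frac2\pi\arcsin\frac1r\le\frac1r$. If it misses, $F$ vanishes on the line, and an exact inner-loop may return an arbitrarily distant point. Start with $\|\mathbf x_0\|=4$ and return $\|\mathbf x_i\|\ge2^{i+2}$ after each miss. The regret then stays equal to $1$ forever with probability at least $1-\sum_{i\ge0}2^{-i-2}=\frac12$.

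**Covariance.** If $\Sigma$ is singular, the search stays in the proper affine subspace $\mathbf x_0+\operatorname{range}\Sigma$. For $F(\mathbf x)=-\|\mathbf x-\mathbf x^*\|^2$ with $\mathbf x^*$ outside that subspace, the regret is bounded away from zero.
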